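\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\asinh}{arcsinh}
\DeclareMathOperator{\acosh}{arccosh}
\DeclareMathOperator{\tr}{tr}
\newcommand{\W}{\mathbf{W}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\U}{\mathbf{U}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\bPhi}{\boldsymbol{\Phi}}
\newcommand{\bth}{\boldsymbol{\theta}}
\newcommand{\Sig}{\widehat{\boldsymbol{\Sigma}}}
\newcommand{\Loss}{\hat{\mathcal{L}}}
\newcommand{\sym}{\mathrm{sym}}
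\newcommand{\dg}{\mathrm{diag}}
\newcommand{\full}{\mathrm{full}}
\newcommand{\ii}{\mathrm{i}}

\title{Flatness Forces Divergence in Symmetric and Real Diagonal\\ Linear RNNs Fitted to Long Noisy Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kamber and Parhi observed that larger learning rates lead linear recurrent neural networks to global minima that have a larger spectral radius and fail beyond the training horizon. They hypothesized that the least sharpness of a global minimum decreases with this radius. In this paper, we determine the trade-off when the recurrent weight matrix is symmetric or real diagonal, measuring the radius by the growth rate of the Markov parameters. The data are $N$ trajectories with horizon $T$ from any non-explosive Gaussian linear dynamical system with $m$ outputs and nondegenerate measurement noise, where $mT+3\le N\le e^{o(T)}$. With high probability, at every width $d\ge mT$, the least sharpness at radius at most $r$ is $e^{Tf(r)+o(T)}$ for an explicit function $f$. This function decreases strictly up to a critical radius and is constant afterwards. The critical radius does not depend on the system. It is $\sqrt2$ for symmetric matrices, and for diagonal matrices it lies between $\sqrt2$ and about $2.18$, depending on the width. Consequently, there is an exponentially wide range of learning rates for which linearly stable global minima exist and all of them diverge on long sequences. These learning rates are the largest that the two architectures admit, although they are exponentially small in $T$. For unrestricted recurrent matrices, we show that no exponentially wide range exists, but we do not settle the hypothesis.
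\end{abstract}
\textbf{Keywords:} recurrent models, length generalization, dynamical stability, flat minima, lower bounds, weighted polynomials

\section{Introduction}
A recurrent model is trained on sequences of bounded length, but it can be run for as long as we wish. The training loss constrains only the beginning of its impulse response. What happens afterwards depends on which global minimum the optimizer selects, and trained models often deteriorate once the training horizon is exceeded \citep{ruiz}.

\citet{kp} connected this failure to the learning rate. They trained a single-layer linear recurrent neural network (RNN) to predict the next observation of a linear dynamical system. Among the runs at the edge of stability, larger learning rates produced a larger spectral radius. Their proposed explanation starts from the fact that a minimum is linearly stable for gradient descent (GD) with learning rate $\eta$ only if its \emph{sharpness}, the maximum Hessian eigenvalue, is at most $2/\eta$. Let $s(r)$ be the least sharpness of a global minimum with spectral radius $r$. Their Hypothesis~1 states that $s$ is non-increasing and non-constant, so that a large learning rate rules out small radii.

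Even if it holds, this hypothesis leaves the main questions unanswered. It does not say whether $s$ keeps decreasing past $r=1$, which is what a forced divergence requires. Nor does it say how much $s$ decreases, or how large a radius can be forced. One may well expect the decrease to stop at $r=1$, because a mode with eigenvalue $|a|>1$ amplifies perturbations of its weights by a factor of order $|a|^T$ within a horizon $T$.

In this paper, we answer these questions for two standard forms of the recurrent weight matrix. The first is symmetric, as in the extrapolation theory of \citet{ck23}. The second is real diagonal, as in many state-space models \citep{mamba,ranmilo}. We keep the data model, the loss, and the overparameterized regime of \citet{kp}. On noisy data, the least sharpness continues to fall exponentially past $r=1$, and its exponent stops falling at a radius that does not depend on the system. Table~\ref{tab} lists the values.

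\begin{table}[h]
\centering
\begin{tabular}{lccc}
\toprule
Recurrent weight matrix & Radius at most $1$ & Any radius & Critical radius\\
\midrule
Symmetric, any $d\ge mT$ & $5.83$ & $5.03$ & $\sqrt2$\\
Real diagonal, $mT\le d\le e^{o(T)}$ & $5.83$ & $3.73$ & $2.18$\\
Real diagonal, $d\ge e^{T}$ & $2.41$ & $2.24$ & $\sqrt2$\\
\bottomrule
\end{tabular}
\caption{The middle columns give the limit of $(\text{least sharpness})^{1/T}$ under the assumptions of Theorem~\ref{thm:main}, with $N=e^{o(T)}$. Decimals are rounded values of constants defined in Section~\ref{sec:within}.}
\label{tab}
\end{table}

The reason is that real modes can reproduce sampling noise only through large weights that nearly cancel. Spreading the eigenvalues over a longer interval reduces the cancellation, and at first this gain exceeds the cost of amplification. The critical radius is the point at which the two effects balance.

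Section~\ref{sec:within} determines the least sharpness, and Section~\ref{sec:beyond} draws the consequences for the learning rate. Section~\ref{sec:discussion} examines the role of each assumption. The longer proofs are in the appendices.

\subsection{Contributions}
Our results concern non-explosive systems with nondegenerate measurement noise. The finite-sample statements hold with high probability, for large $T$ and $mT+3\le N\le e^{o(T)}$.
\begin{itemize}
\item For symmetric and real diagonal recurrences, we bound the least sharpness at radius at most $r$ from below and from above. The bounds match up to a factor $N\operatorname{poly}(T)$, simultaneously for all widths $d\ge mT$ and all $r\ge1/T$ (Theorem~\ref{thm:main}).
\item In these two classes, we prove that every linearly stable global minimum diverges over an exponentially wide range of learning rates. On the exponential scale, the forced radius increases with the learning rate and its supremum is the critical radius (Corollary~\ref{cor:lr}).
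\item We prove the analogue of the hypothesis of \citet{kp} for symmetric recurrences of width $d\ge7m^2T$, with the radius measured as in Definition~\ref{def:radius} (Proposition~\ref{prop:hyp}).
\item For symmetric recurrences, the radius $\sqrt2$ is also critical for the population loss, provided that the Kalman predictor is time-invariant, has no pole outside the unit disk, and has a non-real pole (Theorem~\ref{thm:pop}).
\item For unrestricted recurrences, the least sharpness varies with the radius by a factor of at most $\sqrt N\operatorname{poly}(T)$. Some structural assumption is therefore necessary for an exponential effect (Proposition~\ref{prop:dense}).
\end{itemize}

\subsection{Related Work}
\paragraph{Length Generalization in Linear RNNs.}
The question we study is due to \citet{kp}. They computed the Hessian at a global minimum and showed that both the sharpness and the spectral radius are unbounded over the global minima. They did not bound either quantity in terms of the other. \citet{emami} found a bias toward short memory in wide, randomly initialized networks. \citet{ck22,ck23} proved extrapolation results for networks that learn from a noiseless teacher, under suitable initializations. \citet{zucchet} showed that the sensitivity of a recurrent network to its parameters grows with its memory. In our setting, the fit to the data is held fixed, and the least sharpness moves in the opposite direction.

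\paragraph{Flat Minima and Dynamical Stability.}
We use the stability criterion of \citet{wu}, whose relevance to training is supported by the edge-of-stability experiments of \citet{cohen}. For feedforward linear networks, \citet{mulayoff} and \citet{marion} bounded the least sharpness, and \citet{fang} determined it exactly. The last work also identifies a range of learning rates that excludes the balanced minima. With a nonsingular input covariance, all global minima of such a network compute the same function. In an RNN they do not, and a range of this kind can exclude every minimum with bounded test error.

\paragraph{Real Spectra and Weighted Polynomials.}
The closest lower bound we know is that of \citet{ranmilo}. They proved that a real diagonal model with eigenvalues in $(-1,1)$ needs exponentially large width or weights to fit typical impulse responses. That result is the counterpart of the case $r=1$ here. Our subject is the range $r>1$, where the Hessian and the size of the weights no longer behave alike. The exponential ill-conditioning of real Vandermonde matrices is classical \citep{gautschi}. \citet{beckermann} obtained its sharp rate, along with those of Krylov and positive definite Hankel matrices, and we follow this literature in passing to a polynomial extremal problem. The tools are also classical: weighted Fekete points and the discretization of potentials \citep{safftotik}, and the representation of an equilibrium measure as an average over nested sets \citep{buyarov}. Our critical radius is a Mhaskar--Rakhmanov--Saff number \citep{mhaskar}. The new steps are to identify the weights that the Hessian induces, to solve the resulting coupled extremal problems, and to show that least-squares estimates attain the extremal rate.

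\section{Notation, Problem Setup, and Preliminaries}
We write $x_+:=\max\{x,0\}$, $\ii:=\sqrt{-1}$, and $\rho(\cdot)$ for the spectral radius of a matrix. For a polynomial $p(x)=\sum_kp_kx^k$, we put $\|p\|_2^2:=\sum_k|p_k|^2$. Throughout, $T\ge4$. \emph{The notation $a\lesssim b$ means that $a\le T^\kappa b$ for a constant $\kappa$ that depends only on the system \eqref{eq:lds}.} In particular, it hides no dependence on the sample size, the width, or the radius.

\subsection{Problem Setup}
The training set consists of $N$ independent trajectories $(\mathbf y_0^{(i)},\dots,\mathbf y_T^{(i)})$ of the system
\begin{equation}\label{eq:lds}
\mathbf x_{k+1}=\mathbf A\mathbf x_k+\mathbf w_k,\qquad \mathbf y_k=\mathbf C\mathbf x_k+\mathbf v_k\in\mathbb R^m.
\end{equation}
Here $\mathbf x_0\sim\mathcal N(\bar{\mathbf x}_0,\mathbf P_0)$, $\mathbf w_k\sim\mathcal N(\mathbf 0,\mathbf Q)$, and $\mathbf v_k\sim\mathcal N(\mathbf 0,\mathbf R)$ are independent. We always assume that $\mathbf R\succ\mathbf 0$ and that the system is \emph{non-explosive}, i.e., $\rho(\mathbf A)\le1$.

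A linear RNN of width $d$ has parameters $\bth=(\W_1,\W_2,\W_3)\in\Theta_\full:=\mathbb R^{d\times d}\times\mathbb R^{d\times m}\times\mathbb R^{m\times d}$. Started from the zero state, it predicts $\hat{\mathbf y}_{k+1}=\sum_{j=0}^k\M_j\mathbf y_{k-j}$, where $\M_j:=\W_3\W_1^j\W_2$ are its \emph{Markov parameters}. Put $\bPhi(\bth):=[\M_0\ \cdots\ \M_{T-1}]$, $\mathbf Y_k:=[\mathbf y_k^{(1)}\ \cdots\ \mathbf y_k^{(N)}]$, and $\mathbf Y_+:=[\mathbf Y_1\ \cdots\ \mathbf Y_T]$. Let $\Z\in\mathbb R^{mT\times NT}$ have $(j,k)$ block $\mathbf Y_{k-j}$ for $0\le j\le k\le T-1$ and zero blocks elsewhere. The mean squared prediction error is
\[
\Loss(\bth)=\frac1{NT}\|\mathbf Y_+-\bPhi(\bth)\Z\|_F^2 .
\]
For $N\ge m$, the matrix $\Sig:=\Z\Z^\top/(NT)$ is almost surely nonsingular. If also $d\ge mT$, the set of global minimizers is
\[
\Omega=\{\bth:\bPhi(\bth)=\bPhi^*\},\qquad \bPhi^*=[\M_0^*\ \cdots\ \M_{T-1}^*]:=\mathbf Y_+\Z^\top(\Z\Z^\top)^{-1}
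\]
\citep{kp}. We denote the minimum of the loss by $\Loss^*$.

Let $\Theta_\dg\subset\Theta_\sym\subset\Theta_\full$ be the subspaces on which $\W_1$ is diagonal and symmetric, respectively, each with the Frobenius norm. For $\bullet\in\{\dg,\sym,\full\}$, the sharpness of $\bth\in\Theta_\bullet$ is the largest second directional derivative
\[
S_\bullet(\bth):=\max\{D_\U^2\Loss(\bth):\U\in\Theta_\bullet,\ \|\U\|_F=1\}.
\]
A global minimizer is \emph{linearly stable} for GD on $\Theta_\bullet$ if $S_\bullet(\bth)\le2/\eta$. Writing $\dot\bPhi_\U$ and $\ddot\bPhi_\U$ for the first two derivatives of $\bPhi$ along $\U$, we have
\begin{equation}\label{eq:hess}
D_\U^2\Loss(\bth)=2\|\dot\bPhi_\U\Sig^{1/2}\|_F^2+2\tr\big((\bPhi(\bth)-\bPhi^*)\Sig\,\ddot\bPhi_\U^\top\big).
\end{equation}
The second term vanishes on $\Omega$, which gives the sharpness formula of \citet{kp}.

\subsection{Preliminaries}
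\begin{definition}\label{def:radius}
The \emph{radius} of $\bth$ is $\varrho(\bth):=\limsup_{k\to\infty}\|\M_k\|_F^{1/k}$. We call $\bth$ \emph{divergent} if $\varrho(\bth)>1$. The least sharpness at radius at most $r\in[0,\infty]$ is
\[
s_\bullet(r):=\inf\{S_\bullet(\bth):\bth\in\Omega\cap\Theta_\bullet,\ \varrho(\bth)\le r\}.
\]
\end{definition}

On a test trajectory, the measurement noises are independent of each other and of the states. Hence,
\[
\mathbb E\|\mathbf y_{k+1}-\hat{\mathbf y}_{k+1}\|_2^2\ge\lambda_{\min}(\mathbf R)\sum_{j=0}^k\|\M_j\|_F^2,
\]
and the prediction error of a divergent network grows exponentially.

An orthogonal change of hidden coordinates preserves $\Loss$, $\varrho$, $S_\sym$, and $S_\full$. We may therefore assume that a symmetric $\W_1$ equals $\operatorname{diag}(a_1,\dots,a_d)$. Let $\mathbf b_j^\top$ be the rows of $\W_2$ and $\mathbf c_j$ the columns of $\W_3$. We call $(a_j,\mathbf b_j,\mathbf c_j)$ the $j$th \emph{unit}. Then $\M_k=\sum_ja_j^k\mathbf c_j\mathbf b_j^\top$, and $\varrho(\bth)$ is the largest $|x|$ for which the \emph{residue} $\sum_{j:a_j=x}\mathbf c_j\mathbf b_j^\top$ is nonzero. The derivative of $\M_k$ along $\U=(\U_1,\U_2,\U_3)$ is
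\begin{equation}\label{eq:deriv}
\dot\M_k=\U_3\W_1^k\W_2+\W_3\W_1^k\U_2+\sum_{i,j}h_{k-1}(a_i,a_j)(\U_1)_{ij}\,\mathbf c_i\mathbf b_j^\top,
\end{equation}
where $h_k(x,y):=\sum_{l=0}^kx^ly^{k-l}$ and $h_{-1}:=0$.

\begin{remark}
\citet{kp} use the quantity $\rho_{\mathrm{co}}$, the largest modulus of an eigenvalue of $\W_1$ that passes both Hautus rank tests. It equals $\varrho$ when the eigenvalues are simple. However, an idle unit with a repeated eigenvalue makes that eigenvalue fail the tests without changing any prediction. We use $\varrho$ because it depends only on the predictor.
\end{remark}

\section{Within Training Horizon}\label{sec:within}
We first define the exponents. For $1\le u\le v$ and $y\ge u$, let
\[
\tau_{u,v}(y):=\frac2\pi\Big(\arccos\frac uy+\arccos\min\Big\{1,\frac vy\Big\}\Big).
\]
This function is continuous and strictly increasing, and it maps $[u,\sqrt{u^2+v^2}]$ onto $[0,1]$. For $r\in(0,\infty]$, put
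\begin{equation}\label{eq:gamma}
r_t:=\min\{r,\tau_{u,v}^{-1}(t)\},\qquad \gamma(r,u,v):=\int_0^1\asinh(1/r_t)\,dt .
\end{equation}
With $\delta:=(\log d)/T$, the exponents of the two classes are
\begin{align}
f_\sym(r)&:=2\gamma(r,1,1)=2\int_0^1\asinh\max\Big\{\frac1r,\cos\frac{\pi t}4\Big\}\,dt,\label{eq:fsym}\\
f_\dg(r)&:=\min_{v\ge1}\ \max\big\{\gamma(r,1,v)+\log v,\ 2\gamma(r,1,v)-\delta\big\}.\label{eq:fdiag}
\end{align}

\begin{lemma}\label{lem:shape}
For every $\delta\ge0$, the equation $\log v=(\gamma(\infty,1,v)-\delta)_+$ has a unique solution $v_\delta\ge1$. Define the \emph{critical radii}
\[
r^\star_\sym:=\sqrt2,\qquad r^\star_\dg:=\sqrt{1+v_\delta^2}.
\]
For $\bullet\in\{\sym,\dg\}$, the function $f_\bullet$ is continuous, tends to infinity as $r\to0$, is strictly decreasing on $(0,r^\star_\bullet]$, and is constant on $[r^\star_\bullet,\infty]$. Moreover, $f_\bullet(1)-f_\bullet(\infty)>0.07$.
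\end{lemma}
The proof is in Appendix~\ref{app:shape}. The solution $v_\delta$ is non-increasing in $\delta$. Numerically, $v_0\approx1.93$, and $v_\delta=1$ as soon as $\delta\ge\gamma(\infty,1,1)\approx0.81$. We can now state our main result.

\begin{theorem}\label{thm:main}
Consider the system \eqref{eq:lds} with $\rho(\mathbf A)\le1$ and $\mathbf R\succ\mathbf 0$. There is a constant $\kappa$, depending only on the system, such that the following holds with probability at least $1-1/T$ whenever $T\ge4$ and $N\ge mT+3$. For every $d\ge mT$, every $r\in[1/T,\infty]$, and $\bullet\in\{\sym,\dg\}$,
\begin{equation}\label{eq:main}
\frac{e^{Tf_\bullet(r)}}{NT^\kappa}\ \le\ s_\bullet(r)\ \le\ T^\kappa e^{Tf_\bullet(r)}.
\end{equation}
Some $\bth\in\Omega\cap\Theta_\bullet$ with $\varrho(\bth)\le r$ has sharpness at most the right-hand side. In the symmetric case, both bounds remain valid if the sharpness is measured by $S_\full$.
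\end{theorem}
The proof is in Appendix~\ref{app:main}. We regard the network as a signed measure on the real line whose first $T$ moments are prescribed, and we express the sharpness through weighted masses of this measure. A test polynomial with large coefficients bounds these masses from below, because the least-squares estimate is unlikely to be nearly orthogonal to it. Interpolation at weighted Fekete points gives the matching construction.

The last sentence of the theorem says that the result also describes the symmetric minima of the original model of \citet{kp}, with their notion of sharpness. Note also that the Hessian at a global minimum is positive semidefinite with rank at most $m^2T$. Therefore, \eqref{eq:main} holds for its trace as well, with a larger $\kappa$.

The hypothesis of \citet{kp} concerns minima whose radius is exactly $r$. For wide symmetric networks, this makes no difference.

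\begin{proposition}\label{prop:hyp}
Suppose that $\Sig$ is nonsingular and $d\ge7m^2T$. Then, for every $r\in(0,\infty)$,
\[
\inf\{S_\sym(\bth):\bth\in\Omega\cap\Theta_\sym,\ \varrho(\bth)=r\}=s_\sym(r).
\]
Hence, the left-hand side is non-increasing in $r$. On the event of Theorem~\ref{thm:main}, it is non-constant if $NT^{2\kappa}\le e^{0.07T}$.
\end{proposition}
The proof, given in Appendix~\ref{app:hyp}, frees some units by Carath\'eodory's theorem and uses them to insert a faint mode at $r$.

\section{Beyond Training Horizon}\label{sec:beyond}
Fix $\bullet\in\{\sym,\dg\}$. The radius \emph{forced} by the learning rate $\eta$ is
\[
r_\eta:=\inf\{\varrho(\bth):\bth\in\Omega\cap\Theta_\bullet,\ S_\bullet(\bth)\le2/\eta\}.
\]

\begin{corollary}\label{cor:lr}
Under the assumptions of Theorem~\ref{thm:main}, let $d\ge mT$ and consider GD on $\Theta_\bullet$. Statements (i) and (ii) hold on the event of that theorem.
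\begin{enumerate}
\item[(i)] If
\[
2NT^\kappa e^{-Tf_\bullet(1)}<\eta\le2T^{-\kappa}e^{-Tf_\bullet(\infty)},
\]
then linearly stable global minimizers exist, and all of them are divergent. The ratio of the right endpoint to the left endpoint is at least $e^{0.07T}/(NT^{2\kappa})$.
\item[(ii)] If some global minimizer is linearly stable at $\eta$, then one with radius at most $r_\bullet^\star$ is linearly stable at $\eta/(NT^{2\kappa})$.
\item[(iii)] Let $T\to\infty$ with $\log N=o(T)$ and $T^{-1}\log(2/\eta)\to x\in\mathbb R$. In the diagonal case, suppose that $\delta$ converges, and define $f_\dg$ with its limit. If $x>f_\bullet(\infty)$, then $r_\eta$ converges in probability to the unique $r\in(0,r_\bullet^\star)$ with $f_\bullet(r)=x$. If $x<f_\bullet(\infty)$, then, with probability tending to one, no global minimizer is linearly stable.
\end{enumerate}
\end{corollary}
\begin{proof}
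Let $r\ge1/T$. By Theorem~\ref{thm:main}, a linearly stable global minimizer with radius at most $r$ exists if $2/\eta\ge T^\kappa e^{Tf_\bullet(r)}$, and none exists if $2/\eta<e^{Tf_\bullet(r)}/(NT^\kappa)$. Taking $r=\infty$ in the first statement and $r=1$ in the second gives (i). Taking $r=\infty$ in the second and $r=r_\bullet^\star$ in the first gives (ii). For (iii), apply the two statements to fixed radii on either side of the solution of $f_\bullet(r)=x$, or to $r=\infty$. Then use Lemma~\ref{lem:shape} and the fact that \eqref{eq:fdiag} is $1$-Lipschitz in $\delta$.
\end{proof}

Part (i) requires no assumption on the initialization, and no amount of overparameterization removes it. Part (iii) proves, in our two classes, the trend that \citet{kp} observed for unrestricted matrices: a larger learning rate forces faster divergence. Parts (ii) and (iii) also show where this explanation ends. A symmetric network can be forced to have any radius below $\sqrt2$. A radius above $\sqrt2$ can be forced, if at all, only within a factor $NT^{2\kappa}$ of the largest admissible learning rate.

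\section{Discussion}\label{sec:discussion}
\paragraph{Infinite Data.}
The lower bound in Theorem~\ref{thm:main} is driven by sampling noise. An oscillatory signal has the same effect. For $z\in\mathbb C$, let
\begin{equation}\label{eq:green}
G(z):=\acosh\frac{|z-1|+|z+1|}{2},
\end{equation}
which is the Green function of $\mathbb C\setminus[-1,1]$ with pole at infinity.

\begin{theorem}\label{thm:pop}
Suppose, in addition to our standing assumptions, that $\bar{\mathbf x}_0=\mathbf 0$ and that $\mathbf P_0$ is a fixed point of the Riccati recursion, so that the Kalman predictor is time-invariant. Let $\mathbf H\mathbf F^k\mathbf B$ be a minimal realization of its Markov parameters. Assume that $\rho(\mathbf F)\le1$ and that $\mathbf F$ has a non-real eigenvalue. Define $s_\sym$ with the population loss $\mathbb E\Loss$. Then, for all sufficiently large $T$, all $d\ge mT$, and all $r\in[1,\infty]$,
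\[
e^{T\bar f(r)}\lesssim s_\sym(r)\lesssim e^{T\bar f(r)},\qquad
\bar f(r):=2\max_{\zeta\in\operatorname{spec}(\mathbf F)}\int_0^1G\Big(\zeta\max\Big\{\frac1r,\cos\frac{\pi t}4\Big\}\Big)dt .
\]
The function $\bar f$ is strictly decreasing on $[1,\sqrt2]$ and constant on $[\sqrt2,\infty]$.
\end{theorem}
The proof is in Appendix~\ref{app:pop}. The exponent now depends on the system, but the critical radius does not.

\paragraph{Approximate Minima.}
The three propositions that follow hold on the event of Theorem~\ref{thm:main}, with a larger $\kappa$ if necessary, and are proved in Appendix~\ref{app:rest}. The first shows that the lower bound for non-divergent networks does not depend on fitting the data to exponential precision.

\begin{proposition}\label{prop:approx}
Let $d\ge mT$ and $\bullet\in\{\sym,\dg\}$. Every $\bth\in\Theta_\bullet$ with $\varrho(\bth)\le1$ and $\Loss(\bth)-\Loss^*\le1/(NT^\kappa)$ satisfies $S_\bullet(\bth)\ge e^{Tf_\bullet(1)}/(NT^\kappa)$.
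\end{proposition}

\paragraph{Nonnegative Eigenvalues.}
Discretizing a real diagonal system by the matrix exponential produces positive eigenvalues. A sign restriction of this kind makes the effect stronger.

\begin{proposition}\label{prop:pos}
Let $d\ge2mT$, and restrict the infimum in $s_\bullet(r)$ to $\W_1\succeq\mathbf 0$. Then \eqref{eq:main} holds with $f_\bullet(r)$ replaced by $2f_\bullet(\sqrt r)$, where $f_\dg$ is computed with $\delta/2$ in place of $\delta$.
\end{proposition}
The critical radius becomes $2$ in the symmetric case, and about $4.73$ in the diagonal case at subexponential width.

\paragraph{Unrestricted Recurrences.}
A general matrix can store the context in a shift register, which involves no cancellation. As a result, the exponential separation disappears.

\begin{proposition}\label{prop:dense}
For every $d\ge mT$ and $r\in[0,\infty]$, we have $N^{-1/2}\lesssim s_\full(r)\lesssim1$.
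\end{proposition}

\paragraph{Limitations.}
We do not decide the hypothesis of \citet{kp} for unrestricted matrices. Our results concern long horizons, and we have not optimized $\kappa$, so they make no prediction for the horizons $T\le16$ of their experiments. The learning rates in Corollary~\ref{cor:lr} are large only relative to what the architecture admits at a global minimum. We describe the minima that linear stability permits, and we do not analyze the trajectories of GD. Finally, reparameterizing the eigenvalues, as practical state-space models do, changes the Hessian and is not covered.

\section{Conclusion}
For symmetric and real diagonal linear RNNs fitted to subexponentially many noisy trajectories, we determined the exponential rate of the least sharpness as a function of the radius. At every width $d\ge mT$, the non-divergent global minima are exponentially sharper than the flattest ones. Over long horizons, the largest admissible learning rates therefore leave only divergent minima linearly stable. On the exponential scale, the radius they force approaches a constant that does not depend on the system, which is $\sqrt2$ in the symmetric case.

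\appendix

\section{Technical Preliminaries}
\subsection{The Potential}
The number $r_t$ in \eqref{eq:gamma} is non-decreasing in each of $r,u,v$ and homogeneous of degree one in $(r,u,v)$. The function $x\mapsto\asinh(e^x)$ is increasing and $1$-Lipschitz. Therefore, $\gamma$ is positive, is non-increasing in each argument, and satisfies
\begin{equation}\label{eq:lip}
\gamma(r',u',v')\ge\gamma(r,u,v)-\log\lambda\quad\text{if }\lambda\ge1,\ r'\le\lambda r,\ u'\le\lambda u,\ v'\le\lambda v.
\end{equation}

We use the standard formulas for the Green function \eqref{eq:green}:
\[
G(z)=\max_\pm\log\big|z\pm\sqrt{z^2-1}\big|=\log2+\int_{-1}^1\frac{\log|z-x|}{\pi\sqrt{1-x^2}}\,dx .
\]
The first gives $0\le G(z)\le\asinh|z|$, with equality on the right for imaginary $z$. Moreover, $\cosh G$ is $1$-Lipschitz, and $\acosh$ is concave with $\acosh(1+x)\le\sqrt{2x}$. Hence,
\begin{equation}\label{eq:holder}
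|G(z)-G(z')|\le\sqrt{2|z-z'|}.
\end{equation}
For $r\in(0,\infty]$ and $1\le u\le v$, define
\[
w_{u,v}(x):=\max\Big\{1,\frac{|x|}u\Big\}\max\Big\{1,\frac{|x|}v\Big\},\qquad
g_{r,u,v}(z):=\int_0^1G(z/r_t)\,dt,
\]
and let $\ell:=\min\{r,\sqrt{u^2+v^2}\}$. We omit the parameters of $w$, $g$, $\tau$, and $\gamma$ when they are clear.

\begin{lemma}\label{lem:pot}
The function $g$ is continuous on $\mathbb C$ and has the following properties.
\begin{enumerate}
\item[(i)] $g(z)=c_0+\int\log|z-x|\,d\nu(x)$ for a constant $c_0$ and a symmetric probability measure $\nu$ on $[-\ell,\ell]$, whose distribution function is continuous and strictly increasing there.
\item[(ii)] $g(z)\le g(\ii)=\gamma$ for $|z|\le1$.
\item[(iii)] $g(x)\le\log w(x)$ for real $|x|\le r$, with equality for $|x|\le\ell$.
\end{enumerate}
\end{lemma}
\begin{proof}
Continuity and (ii) follow from the corresponding properties of $G$. For (i), let $\nu$ be the average over $t\in[0,1]$ of the arcsine laws on $[-r_t,r_t]$, and note that $r_t\to\ell$ as $t\to1$.

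For (iii), we first show that
\begin{equation}\label{eq:abel}
\frac2\pi\int_1^x\acosh(x/y)\,\frac{dy}{y\sqrt{y^2-1}}=\log x\qquad(x\ge1).
\end{equation}
Both sides vanish at $x=1$. With the substitution $s=y^{-2}$, the derivative of the left-hand side is
\[
\frac2\pi\int_1^x\frac{dy}{y\sqrt{(x^2-y^2)(y^2-1)}}=\frac1{\pi x}\int_{x^{-2}}^1\frac{ds}{\sqrt{(s-x^{-2})(1-s)}}=\frac1x .
\]
This proves \eqref{eq:abel}. Since $1/(y\sqrt{y^2-1})$ is the derivative of $\arccos(1/y)$, rescaling \eqref{eq:abel} by $u$ and by $v$ and adding gives
\[
\int_u^\infty G(x/y)\,d\tau(y)=\log w(x)\qquad(x\in\mathbb R).
\]
Now let $|x|\le r$. Then $G(x/r_t)=G(x/\tau^{-1}(t))$, because both sides vanish when $\tau^{-1}(t)\ge r$. Thus, $g(x)$ is the same integral restricted to $y\le\sqrt{u^2+v^2}$. The omitted part is nonnegative, and it is zero if $|x|\le\sqrt{u^2+v^2}$.
\end{proof}

\subsection{Test Polynomials and Interpolation Nodes}
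\begin{lemma}\label{lem:test}
Let $n\ge1$, $r\in(0,\infty]$, and $1\le u\le v\le6$. There is a real polynomial $p$ of degree $n$, which is even if $n$ is even, such that $|p(x)|\le w(x)^n$ for real $|x|\le r$, and
\[
|p(z)|\ge\frac{e^{ng(z)}}{80n^2(1+18/\operatorname{Im}z)}\qquad(\operatorname{Im}z>0).
\]
In particular, $\|p\|_2\ge e^{n\gamma}/(1520\,n^2\sqrt{n+1})$.
\end{lemma}
\begin{proof}
For $1\le j\le n$, let $x_j$ be the $(j-\frac12)/n$ quantile of $\nu$. These points are symmetric about zero. Put $q(z):=e^{nc_0}\prod_j(z-x_j)$. The counting function of the $x_j$ differs from $n\nu((-\infty,x])$ by at most $\frac12$. Integration by parts therefore gives, for every smooth $\varphi$,
\[
\Big|\sum_j\varphi(x_j)-n\int\varphi\,d\nu\Big|\le\frac12\int_{-\ell}^\ell|\varphi'(x)|\,dx .
\]
The function $\varphi(x)=\log|z-x|$ has at most two monotone pieces on $[-\ell,\ell]$, and it varies by at most $\log(1+2\ell/\operatorname{Im}z)$ on each. Hence,
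\begin{equation}\label{eq:disc}
\big|\log|q(z)|-ng(z)\big|\le\log(1+2\ell/\operatorname{Im}z).
\end{equation}
Note that $\min\{1,r\}\le r_t\le\ell\le9\min\{1,r\}$. Let $\varepsilon:=\min\{1,r\}/n^2$, and let $x$ be real with $|x|\le r$. Since the zeros of $q$ are real, \eqref{eq:disc}, \eqref{eq:holder}, and Lemma~\ref{lem:pot}(iii) give
\[
|q(x)|\le|q(x+\ii\varepsilon)|\le(1+18n^2)\,e^{ng(x)+\sqrt2}\le80n^2w(x)^n .
\]
Take $p:=q/(80n^2)$. The lower bound on $|p(z)|$ follows from \eqref{eq:disc}, and the last claim follows from $|p(\ii)|\le\sqrt{n+1}\,\|p\|_2$.
\end{proof}

\begin{lemma}\label{lem:nodes}
Let $n\ge1$, $r\in(0,\infty]$, and $1\le u\le v$. There are distinct nodes $x_0,\dots,x_n\in[-\ell,\ell]$ whose Lagrange polynomials $L_j(z)=\sum_kL_{jk}z^k$ satisfy
\begin{equation}\label{eq:lagrange}
|L_j(z)|\le e^{ng(z)}w(x_j)^{-n}\qquad(z\in\mathbb C).
\end{equation}
For any $\bPhi=[\M_0\ \cdots\ \M_n]$, the matrices $\E_j:=\sum_kL_{jk}\M_k$ satisfy
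\[
\sum_jx_j^k\E_j=\M_k\quad(0\le k\le n),\qquad \|\E_j\|_F\le\|\bPhi\|_F\,e^{n\gamma}w(x_j)^{-n}.
\]
\end{lemma}
\begin{proof}
Choose nodes that maximize $\prod_{i<j}|x_i-x_j|\prod_jw(x_j)^{-n}$ over $[-\ell,\ell]^{n+1}$. Replacing $x_j$ by $x\in[-\ell,\ell]$ multiplies this product by $|L_j(x)|w(x_j)^n/w(x)^n$, which must be at most $1$. By Lemma~\ref{lem:pot}(iii), this is \eqref{eq:lagrange} on $[-\ell,\ell]$. By Lemma~\ref{lem:pot}(i), the function $\log|L_j|-ng$ is subharmonic off this interval and has a finite limit at infinity. The maximum principle extends \eqref{eq:lagrange} to $\mathbb C$.

Parseval's identity and Lemma~\ref{lem:pot}(ii) now give $\|L_j\|_2\le e^{n\gamma}w(x_j)^{-n}$, and the bound on $\E_j$ follows from the Cauchy--Schwarz inequality. The moment identities follow from $\sum_jx_j^kL_j(z)=z^k$.
\end{proof}

\subsection{The Training Data}
\begin{lemma}\label{lem:data}
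Let $N\ge mT+3$, and let $\mathcal P$ be a fixed set of at most $T^7$ real polynomials of degree less than $T$. With probability at least $1-1/T$,
\begin{gather}
1\lesssim\lambda_{\min}(\Sig)\le\lambda_{\max}(\Sig)\lesssim1,\qquad\|\bPhi^*\|_F\lesssim1,\label{eq:cond}\\
\Big|\sum_kp_k(\M_k^*)_{11}\Big|\gtrsim N^{-1/2}\|p\|_2\quad\text{for every }p\in\mathcal P.\label{eq:anti}
\end{gather}
\end{lemma}
\begin{proof}
Let $\Z_\circ\in\mathbb R^{mT\times N}$ be the last block column of $\Z$. Its columns are independent Gaussian vectors with a common mean and a common covariance $\boldsymbol\Gamma\succeq\lambda_{\min}(\mathbf R)\mathbf I$. Their centered scatter matrix $\mathbf V$ satisfies $\mathbf V\preceq\Z_\circ\Z_\circ^\top\preceq\Z\Z^\top$. It is Wishart with $N-1$ degrees of freedom, so $\mathbb E\mathbf V^{-1}=\boldsymbol\Gamma^{-1}/(N-mT-2)$. Hence,
\[
\mathbb E\tr(N\mathbf V^{-1})\le(mT+3)mT/\lambda_{\min}(\mathbf R).
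\]
Since $\rho(\mathbf A)\le1$, the powers of $\mathbf A$ grow at most polynomially, so $\mathbb E\|\mathbf y_k\|_2^2\lesssim1$ for $k\le T$. By two applications of Markov's inequality, with probability at least $1-2/(3T)$,
\begin{equation}\label{eq:good}
\lambda_{\min}(\Z_\circ\Z_\circ^\top)\gtrsim N,\qquad\|\Z\|_F^2\lesssim N,\qquad\|\mathbf Y_+\|_F^2\lesssim N.
\end{equation}
Together with $\|\bPhi^*\Z\|_F\le\|\mathbf Y_+\|_F$, this gives \eqref{eq:cond}.

Now condition on all states and on all measurement noises except the final ones, $\mathbf v_T^{(1)},\dots,\mathbf v_T^{(N)}$. This fixes $\Z$. Let $\mathbf p:=(p_0,\dots,p_{T-1})^\top\otimes\mathbf e_1$. The sum in \eqref{eq:anti} equals $\mathbf e_1^\top\mathbf Y_+\Z^\top(\Z\Z^\top)^{-1}\mathbf p$, which is conditionally Gaussian with variance
\[
\mathbf R_{11}\,\|\Z_\circ^\top(\Z\Z^\top)^{-1}\mathbf p\|_2^2 .
\]
If $\Z$ satisfies the first two bounds in \eqref{eq:good}, this variance is $\gtrsim\|p\|_2^2/N$. Whatever its mean, a Gaussian variable lies within $\varepsilon$ standard deviations of zero with probability at most $\varepsilon$. Take $\varepsilon=1/(3T^8)$ and a union bound over $\mathcal P$.
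\end{proof}

We now fix $\mathcal P$. Call $(r,u,v)$ a \emph{grid point} if $1\le u\le v\le6$, $r\in[1/T,36]\cup\{\infty\}$, and each finite coordinate is an integer power of $6^{1/T}$. There are at most $T^6$ grid points. For each of them, $\mathcal P$ contains two polynomials. The first is the polynomial of Lemma~\ref{lem:test} of degree $T-3$. The second is the polynomial $\tilde p$ for which $\tilde p(x^2)$ is the polynomial of Lemma~\ref{lem:test} of degree $2(T-3)$. We also include the constant $1$. The event of Theorem~\ref{thm:main} is the event of Lemma~\ref{lem:data} for this set.

\section{Proof of Lemma~\ref{lem:shape}}\label{app:shape}
\begin{proof}
By \eqref{eq:gamma}, the function $r\mapsto\gamma(r,1,v)$ is strictly decreasing on $(0,\sqrt{1+v^2}]$ and constant afterwards, and it equals $\asinh(1/r)$ for $r\le1$. By \eqref{eq:lip}, it is $1$-Lipschitz in $\log r$ and in $\log v$. This gives the continuity of both exponents, their limit at zero, and the shape of $f_\sym$.

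For each $r$, the equation $\log v=(\gamma(r,1,v)-\delta)_+$ has a unique solution $v(r)\ge1$, because its right-hand side is continuous, nonnegative, and non-increasing in $v$. The solution is non-increasing in $r$, so $v(r)\ge v(\infty)=v_\delta$. In \eqref{eq:fdiag}, the first term is non-decreasing in $v$ by \eqref{eq:lip}, and the second is non-increasing. At $v(r)$, either the two terms agree, or $v(r)=1$ and the first is larger. Thus, $v(r)$ attains the minimum.

If $r<r_\dg^\star$, then $r<\sqrt{1+v(r)^2}$. Increasing $r$ while keeping $v$ fixed at this minimizer strictly decreases both terms, and hence $f_\dg$. If $r\ge r_\dg^\star$, the choice $v=v_\delta$ gives $f_\dg(r)\le f_\dg(\infty)$. The reverse inequality holds by monotonicity.

Finally, the derivative of $\asinh$ is at least $1/\sqrt2$ on $[0,1]$. By \eqref{eq:fsym},
\[
\gamma(1,1,1)-\gamma(\infty,1,1)\ge\frac1{\sqrt2}\int_0^1\Big(1-\cos\frac{\pi t}4\Big)dt=\frac1{\sqrt2}-\frac2\pi>0.07 .
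\]
This proves the last claim for $f_\sym$. It also proves it for $f_\dg$, because $v=1$ attains the minimum in \eqref{eq:fdiag} at $r=1$ and is admissible at $r=\infty$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
We work on the event of Lemma~\ref{lem:data}. By \eqref{eq:hess} and \eqref{eq:cond}, every $\bth\in\Omega\cap\Theta_\bullet$ satisfies
\begin{equation}\label{eq:jac}
S_\bullet(\bth)\ \lesssim\ \max_{\U\in\Theta_\bullet,\ \|\U\|_F=1}\ \max_{k<T}\|\dot\M_k\|_F^2\ \lesssim\ S_\bullet(\bth).
\end{equation}

\subsection{The Upper Bound}\label{app:upper}
Fix $v\ge1$. Apply Lemma~\ref{lem:nodes} to $\bPhi^*$, with $n=T-1$ and parameters $(r,1,v)$. Put
\[
X_j:=\max\{1,|x_j|\}^n,\qquad\omega_j:=(1+\|\bPhi^*\|_F)\,e^{n\gamma}w(x_j)^{-n}\ge\|\E_j\|_F .
\]
Since $w(x_j)^n=\max\{X_j,X_j^2/v^n\}$, we have
\begin{equation}\label{eq:omega}
\omega_jX_j\lesssim e^{T\gamma},\qquad\omega_jX_j^2\lesssim v^Te^{T\gamma}.
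\end{equation}
Let $K:=\lfloor d/(mT)\rfloor\ge d/(2mT)$. For each node $x_j$, take $K$ blocks of $m$ units, each with recurrent, input, and output matrices
\[
x_j\mathbf I_m,\qquad\sqrt{\omega_j/K}\;\mathbf I_m,\qquad\E_j/\sqrt{K\omega_j}.
\]
Set all remaining parameters to zero. The resulting $\bth$ lies in $\Theta_\dg$ and has $\M_k=\sum_jx_j^k\E_j$. Hence, $\bth\in\Omega$ and $\varrho(\bth)\le r$.

Let $\|\U\|_F=1$ and $k<T$. The input and output matrices of a block at $x_j$ have spectral norm at most $\sqrt{\omega_j/K}$. Therefore, each of the first two terms of \eqref{eq:deriv} has squared norm at most $\sum_j\omega_jX_j^2$. For the third term, we use $|h_{k-1}(x_i,x_j)|\le T\max\{X_i,X_j\}$ and the Cauchy--Schwarz inequality over pairs of blocks. Its squared norm is at most
\[
2T^2\Big(\sum_j\omega_j\Big)\Big(\sum_j\omega_jX_j^2\Big)\quad\text{for any }\U_1,\qquad
\frac{T^2}K\sum_j\omega_j^2X_j^2\quad\text{for diagonal }\U_1 .
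\]
With $v=1$, \eqref{eq:jac} and \eqref{eq:omega} give $S_\sym(\bth)\le S_\full(\bth)\lesssim e^{2T\gamma(r,1,1)}$. With general $v$, they give
\[
S_\dg(\bth)\lesssim v^Te^{T\gamma(r,1,v)}+e^{2T\gamma(r,1,v)}/d .
\]
Choosing $v$ to attain the minimum in \eqref{eq:fdiag} completes the upper bound.

\subsection{The Lower Bound}\label{app:lower}
In this subsection, $n:=T-3$. Let $\bth\in\Omega\cap\Theta_\bullet$ have $\varrho(\bth)\le r$, and take $\W_1$ diagonal. Let $b_j$ and $c_j$ be the first entries of $\mathbf b_j$ and $\mathbf c_j$, and put
\[
\mu_j:=b_jc_j,\qquad X_j:=\max\{1,|a_j|\}^n,\qquad J:=\{j:|a_j|\le r\}.
\]
The residues outside $[-r,r]$ vanish, so
\begin{equation}\label{eq:moments}
\sum_{j\in J}\mu_ja_j^k=(\M_k^*)_{11}\qquad(0\le k<T).
\end{equation}
We work with the three weighted masses $\alpha_l:=\sum_{j\in J}|\mu_j|X_j^l$, $l\in\{0,1,2\}$. They satisfy $\alpha_0\le\alpha_1\le\alpha_2$.

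\paragraph{Step 1: The sharpness controls the masses.}
We claim that
\begin{equation}\label{eq:step1}
S_\dg(\bth)\gtrsim\alpha_2+\alpha_1^2/d,\qquad S_\sym(\bth)\gtrsim\alpha_2+\alpha_0\alpha_2 .
\end{equation}
By \eqref{eq:jac}, the gradient of $(\M_k)_{11}$ along any subspace of $\Theta_\bullet$ has squared norm $\lesssim S_\bullet(\bth)$, for every $k<T$. The gradients with respect to $\W_2$ and $\W_3$, for $k\in\{0,n\}$, give
\[
S_\bullet(\bth)\gtrsim\sum_j(b_j^2+c_j^2)(1+a_j^{2n})\ge2\alpha_2 .
\]
The derivative with respect to $a_j$ is $k\mu_ja_j^{k-1}$. Taking $k\in\{1,n+1\}$ gives
\[
S_\dg(\bth)\gtrsim\sum_{j\in J}\mu_j^2X_j^2\ge\alpha_1^2/d .
\]

In the symmetric class, the gradient with respect to the $J\times J$ block of $\W_1$ has entries $h_{k-1}(a_i,a_j)(c_ib_j+c_jb_i)/2$. We bound the two factors separately. First, $(c_ib_j+c_jb_i)^2/4\ge(\mu_i\mu_j)_+$. Second, the identity $h_{n+1}(x,y)-yh_n(x,y)=x^{n+1}$ implies that $|h_{n+1}|+|h_n|\ge|x|^n$ whenever $|x|\ge\max\{1,|y|\}$. Since each $h_k$ is symmetric and $h_0=1$,
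\[
(h_0^2+h_n^2+h_{n+1}^2)(x,y)\ge\tfrac12\max\{1,|x|,|y|\}^{2n}.
\]
Summing the squared gradients over $k\in\{1,n+1,n+2\}$ therefore gives
\[
S_\sym(\bth)\gtrsim\sum_{i,j\in J}X_i^2(\mu_i\mu_j)_+\ge\alpha_2\min\Big\{\sum_{j\in J}(\mu_j)_+,\sum_{j\in J}(-\mu_j)_+\Big\}
=\alpha_2\,\frac{\alpha_0-|(\M_0^*)_{11}|}2 .
\]
The equality uses \eqref{eq:moments} with $k=0$. By \eqref{eq:cond}, we have $|(\M_0^*)_{11}|\,\alpha_2\lesssim\alpha_2\lesssim S_\sym(\bth)$. This proves \eqref{eq:step1}.

\paragraph{Step 2: The data force large masses.}
We claim that, for all $1\le u\le v\le6$,
\begin{equation}\label{eq:step2}
\sum_{j\in J}|\mu_j|\,w_{u,v}(a_j)^n\gtrsim N^{-1/2}e^{T\gamma(r,u,v)}.
\end{equation}
If $r>36$, replace $r$ by $\infty$ in the right-hand side, which does not change it. Round each coordinate of $(r,u,v)$ up to obtain a grid point $(r',u',v')$, and let $p\in\mathcal P$ be its test polynomial of degree $n$. Then $|p(a_j)|\le w_{u',v'}(a_j)^n\le w_{u,v}(a_j)^n$ for $j\in J$. By \eqref{eq:moments}, \eqref{eq:anti}, and Lemma~\ref{lem:test}, the left-hand side of \eqref{eq:step2} is at least
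\[
\Big|\sum_{j\in J}\mu_jp(a_j)\Big|=\Big|\sum_kp_k(\M_k^*)_{11}\Big|\gtrsim N^{-1/2}e^{n\gamma(r',u',v')}.
\]
By \eqref{eq:lip}, the rounding costs a factor of at most $6$. Replacing $n$ by $T$ costs a factor of at most $(3T)^3$, because $r\ge1/T$ implies $\gamma\le\asinh T$. This proves \eqref{eq:step2}. In particular, $\alpha_0>0$.

\paragraph{Step 3: The symmetric case.}
Define $u\ge1$ by $u^{2n}=\alpha_2/\alpha_0$. Suppose first that $u\le6$. Since $w_{u,u}(a_j)^n\le1+X_j^2/u^{2n}$, \eqref{eq:step2} and \eqref{eq:lip} give
\[
2\alpha_0\gtrsim N^{-1/2}e^{T\gamma(r,u,u)}\ge N^{-1/2}u^{-T}e^{T\gamma(r,1,1)}.
\]
Hence, $S_\sym(\bth)\gtrsim\alpha_0\alpha_2=\alpha_0^2u^{2n}\gtrsim e^{Tf_\sym(r)}/N$.

Suppose now that $u>6$. Then $\alpha_0\le\alpha_2/36^n$, and \eqref{eq:step2} with the weight $w_{6,6}$ gives $2\alpha_2/36^n\gtrsim N^{-1/2}$. Thus, $S_\sym(\bth)\gtrsim36^T/\sqrt N$. This case requires $r>1$, so $e^{f_\sym(r)}\le(1+\sqrt2)^2<6$, and the bound follows again. It also holds for $S_\full$, since $S_\full\ge S_\sym$.

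\paragraph{Step 4: The diagonal case.}
Define $v\ge1$ by $v^n=\alpha_2/\alpha_1$. Suppose first that $v\le6$. Since $w_{1,v}(a_j)^n\le X_j+X_j^2/v^n$, \eqref{eq:step2} gives $2\alpha_1\gtrsim N^{-1/2}e^{T\gamma(r,1,v)}$. By \eqref{eq:step1},
\[
S_\dg(\bth)\gtrsim v^n\alpha_1+\frac{\alpha_1^2}d\gtrsim\frac1N\Big(v^Te^{T\gamma(r,1,v)}+\frac{e^{2T\gamma(r,1,v)}}d\Big)\ge\frac{e^{Tf_\dg(r)}}N .
\]
If $v>6$, then \eqref{eq:step2} with the weight $w_{1,6}$ gives $S_\dg(\bth)\gtrsim\alpha_2\gtrsim6^T/\sqrt N$. As before, $r>1$, and $e^{f_\dg(r)}\le e^{f_\sym(r)}<6$. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Proof of Proposition~\ref{prop:hyp}}\label{app:hyp}
\begin{proof}
Let $\bth\in\Omega\cap\Theta_\sym$ have radius $r_0<r$, and take $\W_1$ diagonal. It suffices to find global minimizers of radius exactly $r$ whose sharpness exceeds $S_\sym(\bth)$ by an arbitrarily small amount.

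First, set to zero all units with $|a_j|>r_0$. Their residues vanish, so no Markov parameter changes. By \eqref{eq:deriv}, the new derivative along $\U$ equals the old derivative along the orthogonal projection of $\U$ that deletes those units. Hence, the sharpness does not increase.

By \eqref{eq:hess}, the sharpness of a global minimizer is a continuous function of the Gram matrix of the gradients of the entries of $\M_0,\dots,\M_{T-1}$. The gradient of $\mathbf e_a^\top\M_k\mathbf e_b$ consists of $\W_1^k\W_3^\top\mathbf e_a\mathbf e_b^\top$, of $\mathbf e_a\mathbf e_b^\top\W_2^\top\W_1^k$, and of the symmetric part of $\sum_{l<k}\W_1^l\W_3^\top\mathbf e_a\mathbf e_b^\top\W_2^\top\W_1^{k-1-l}$. Therefore, both the Gram matrix and $\bPhi(\bth)$ are polynomial functions of the moments
\[
\sum_ja_j^k\begin{bmatrix}\mathbf b_j\\\mathbf c_j\end{bmatrix}\begin{bmatrix}\mathbf b_j\\\mathbf c_j\end{bmatrix}^\top,\qquad0\le k\le2T-2 .
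\]
This list is a sum over the units of vectors in a space of dimension $m(2m+1)(2T-1)\le6m^2T-3$. By Carath\'eodory's theorem for cones, we can rescale the pairs $(\mathbf b_j,\mathbf c_j)$ so that the moments are unchanged and at most $6m^2T-3$ pairs are nonzero. At least $T+1$ units are then free.

Give these units distinct eigenvalues $x_0=r$ and $x_1,\dots,x_T\in(-r,r)$, with
\[
\mathbf b_j=\varepsilon\mathbf e_1,\qquad\mathbf c_j=\varepsilon\mathbf e_1\Big/\prod_{l\ne j}(x_j-x_l).
\]
A divided difference of order $T$ annihilates polynomials of degree less than $T$, so $\bPhi$ is unchanged. The radius is now exactly $r$, and the moments change by $O(\varepsilon^2)$. Letting $\varepsilon\to0$ proves the identity. The last claim follows from \eqref{eq:main} at $r=1$ and $r=\sqrt2$, together with Lemma~\ref{lem:shape}.
\end{proof}

\section{Proof of Theorem~\ref{thm:pop}}\label{app:pop}
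\begin{proof}
The Kalman predictor minimizes every term of the population loss, so the target is $\M_k^*=\mathbf H\mathbf F^k\mathbf B$. We have $\mathbb E\Sig\succeq\lambda_{\min}(\mathbf R)\mathbf I/T$ and $\tr\mathbb E\Sig\lesssim1$. Hence, \eqref{eq:hess}, \eqref{eq:cond}, and \eqref{eq:jac} hold with $\mathbb E\Sig$ in place of $\Sig$.

Note that $\bar f(r)=2\max_\zeta g_{r,1,1}(\zeta)$. The real eigenvalues contribute zero. For non-real $\zeta$, the function $a\mapsto|a\zeta-1|+|a\zeta+1|$ is even and strictly convex, so $G(a\zeta)$ is positive and strictly increasing for $a>0$. This gives the shape of $\bar f$.

\emph{Upper bound.} Apply Lemma~\ref{lem:nodes} with degree $T-1$ and parameters $(r,1,1)$. Then $\E_j=\mathbf HL_j(\mathbf F)\mathbf B$. Express $L_j(\mathbf F)$ by Cauchy's formula on circles of radius $T^{-2}$ around the eigenvalues of $\mathbf F$. For large $T$, these circles are disjoint and the resolvent has norm $\lesssim1$ on them. By \eqref{eq:lagrange} and \eqref{eq:holder},
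\[
\|\E_j\|_F\le\omega_j:=T^\kappa e^{T\bar f(r)/2}w_{1,1}(x_j)^{-(T-1)}
\]
for a suitable $\kappa$. With these $\omega_j$, the construction of Appendix~\ref{app:upper} gives $s_\sym(r)\lesssim e^{T\bar f(r)}$.

\emph{Lower bound.} Let $\zeta$ attain the maximum in $\bar f(r)$, with $\operatorname{Im}\zeta>0$. Write the minimal polynomial of $\mathbf F$ as $(z-\zeta)\chi(z)$, and let $k_0:=\deg\chi$. Put $\mathbf D:=\mathbf H\chi(\mathbf F)\mathbf B$. Then $\mathbf H\mathbf F^i\chi(\mathbf F)\mathbf F^j\mathbf B=\zeta^{i+j}\mathbf D$ for all $i,j\ge0$. Since $\chi(\mathbf F)\ne\mathbf 0$ and the realization is controllable and observable, $\mathbf D\ne\mathbf 0$.

We follow Appendix~\ref{app:lower}, using the position of a nonzero entry of $\mathbf D$ in place of $(1,1)$. Step~1 is unchanged. For Step~2, let $1\le u\le6$, and let $p$ be the polynomial of Lemma~\ref{lem:test} with degree $n-k_0$ and parameters $(r,u,u)$. On the real line, $|\chi(x)|\le(1+|x|)^{k_0}\le7^{k_0}w_{u,u}(x)^{k_0}$. Moreover, $\mathbf H(\chi p)(\mathbf F)\mathbf B=p(\zeta)\mathbf D$. Testing \eqref{eq:moments} with $\chi p$ therefore gives
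\[
\sum_{j\in J}|\mu_j|\,w_{u,u}(a_j)^n\gtrsim|p(\zeta)|\gtrsim e^{Tg_{r,u,u}(\zeta)}.
\]
By Lemma~\ref{lem:pot}(ii), we have $e^{\bar f(r)}\le e^{f_\sym(1)}<6$. Step~3 now applies without the factor $N$, once we show that
\begin{equation}\label{eq:harm}
g_{r,u,u}(\zeta)\ge g_{r,1,1}(\zeta)-\log u .
\end{equation}
Let $\varphi:=g_{r,1,1}-g_{r,u,u}$ and $\ell:=\min\{r,\sqrt2u\}$. By Lemma~\ref{lem:pot}, $\varphi$ is bounded, continuous, and harmonic off $[-\ell,\ell]$. On this interval, $\varphi\le\log(w_{1,1}/w_{u,u})\le2\log u$, so $\varphi\le2\log u$ everywhere. Also, $\varphi=0$ on $[-1,1]$. Since $|\zeta|\le1$, the segment $[-1,1]$ subtends an angle of at least $\pi/2$ at $\zeta$. Its harmonic measure in the upper half-plane is thus at least $\frac12$, and the Poisson formula gives $\varphi(\zeta)\le\log u$. This is \eqref{eq:harm}.
\end{proof}

\section{Proofs of Propositions~\ref{prop:approx}, \ref{prop:pos}, and~\ref{prop:dense}}\label{app:rest}
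\begin{proof}[Proof of Proposition~\ref{prop:approx}]
The loss gap equals $\|(\bPhi(\bth)-\bPhi^*)\Sig^{1/2}\|_F^2$. If $\kappa$ is large enough, \eqref{eq:cond} therefore gives $\|\bPhi(\bth)\|_F\lesssim1$, and \eqref{eq:anti} holds for $\bPhi(\bth)$ with half the original lower bound. We run Appendix~\ref{app:lower} with $r=1$ and with $\bPhi(\bth)$ in place of $\bPhi^*$. The only point to check is that $\|\dot\bPhi_\U\|_F^2\lesssim S_\bullet(\bth)$ for the unit directions $\U$ used in Step~1.

If $\U$ moves only $\W_2$ or only $\W_3$, then $\ddot\bPhi_\U=\mathbf 0$, and the inequality follows from \eqref{eq:hess}. Applied to the entries of $\M_0$, it also gives $\|\W_2\|_F^2+\|\W_3\|_F^2\lesssim S_\bullet(\bth)$. The other directions move only the $J\times J$ block of $\W_1$. This block has spectral norm at most $1$, so
\[
\|\ddot\bPhi_\U\|_F\le T^3\|\W_2\|_F\|\W_3\|_F\lesssim S_\bullet(\bth).
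\]
The second term of \eqref{eq:hess} thus has absolute value $\lesssim S_\bullet(\bth)$. Hence, so does the first.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pos}]
Put $\gamma^+(r,u,v):=2\gamma(\sqrt r,\sqrt u,\sqrt v)$, which also satisfies \eqref{eq:lip}. Substituting $\gamma^+$ for $\gamma$ in the definitions of $f_\sym$ and $f_\dg$ gives the stated exponents. We use the identity $w_{u,v}(y^2)=w_{\sqrt u,\sqrt v}(y)^2$.

For the upper bound, apply Lemma~\ref{lem:nodes} with degree $2(T-1)$ and parameters $(\sqrt r,1,\sqrt v)$ to the sequence $\M_0^*,\mathbf 0,\M_1^*,\mathbf 0,\dots,\M_{T-1}^*$. Squaring the nodes gives $2T-1$ points $x_j\in[0,r]$ with
\[
\sum_jx_j^k\E_j=\M_k^*\quad(k<T),\qquad\|\E_j\|_F\le\|\bPhi^*\|_F\,e^{(T-1)\gamma^+(r,1,v)}w_{1,v}(x_j)^{-(T-1)}.
\]
Appendix~\ref{app:upper} uses nothing else about the nodes. It applies with $K=\lfloor d/(2mT)\rfloor$.

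For the lower bound, let $1\le u\le v\le36$, and round $(\sqrt r,\sqrt u,\sqrt v)$ up to a grid point. The associated polynomial $\tilde p\in\mathcal P$ has degree $n=T-3$. By Lemma~\ref{lem:test}, it satisfies $|\tilde p|\le w_{u,v}^n$ on $[0,r]$ and $\|\tilde p\|_2\gtrsim e^{T\gamma^+(r,u,v)}$. Thus, \eqref{eq:step2} holds with $\gamma^+$ in this larger range of $u$ and $v$. Steps~3 and~4 apply with the cutoff $36$ in place of $6$, because $e^{2\gamma^+(1,1,1)}=(1+\sqrt2)^4<36$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:dense}]
Use the shift-register realization of \citet{kp}: $\W_1=\mathbf L\otimes\mathbf I_m$, $\W_2=\mathbf e_1\otimes\mathbf I_m$, and $\W_3=\bPhi^*$, padded with zeros, where $\mathbf L$ is the $T\times T$ lower shift matrix. It is a global minimizer of radius $0$. The matrices $\W_1$ and $\W_2$ have spectral norm $1$, and $\|\W_3\|_F\lesssim1$. Hence, \eqref{eq:jac} gives $s_\full(0)\lesssim1$. Conversely, \eqref{eq:jac} with $k=0$ and \eqref{eq:anti} with $p=1$ show that every $\bth\in\Omega$ satisfies
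\[
S_\full(\bth)\gtrsim\|\W_2\mathbf e_1\|_2^2+\|\W_3^\top\mathbf e_1\|_2^2\ge2|(\M_0^*)_{11}|\gtrsim N^{-1/2}.\qedhere
\]
\end{proof}

\end{document}
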